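\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\soh}{s_{\mathrm{onehot}}}
\newcommand{\spol}{s_{\mathrm{pol}}}

\title{A Direct Proof of ETF Target Invariance,\\
and a Shorter Route to Its Weight-Side Corollary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analytic continual learning trains a classifier head whose weights are linear
in the regression targets. \citet{sezer2026} proved that the scores of such a
head depend on the class encoding only through its Gram matrix, and that a Gram
matrix $\alpha I+\beta\one\one^\top$ with $\alpha>0$ reproduces the one-hot
predictions. Simplex Equiangular Tight Frame (ETF) targets therefore bring no
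benefit. We prove the full theorem, ties included, in two displayed lines and
without lemmas, using the fact that this Gram matrix acts as the scalar
$\alpha$ on differences of coordinate vectors. The saving on the theorem itself
is small, since the original proof is already short and relies on the same
cancellation. The saving is larger for the companion result on projecting
fitted weights onto an ETF, where the same fact reduces a six-step argument to
one use of the Cauchy--Schwarz inequality and identifies every minimizer.
\end{abstract}

\section{Introduction}

\textbf{Neural Collapse} \citep{papyan2020} is the tendency of centred class
means and classifier weights to approach a Simplex ETF late in training.
\citet{wang2026} (ProNC) use that configuration as a training target for
continual learning. \textbf{Analytic continual learning} \citep{zhuang2022}
keeps the features fixed and maintains the exact ridge-regression solution for
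one-hot targets. \citet{sezer2026} asked what happens when ETF targets are
given to an analytic learner, and showed that no prediction changes.

His proof expands each recoded score as a sum over classes, isolates an
input-dependent offset common to all classes, and removes that offset with an
order-invariance lemma. We never compute the offset. A prediction depends only
on differences of scores, and the differences can be taken in the Gram matrix,
before any data enter. There the matrix acts as a positive scalar.

\S\ref{sec:prelim} fixes notation, and \S\ref{sec:thm} states the theorem and
the identity behind it. That identity also gives the dimension bound for ETFs
and the nearest ETF to a fitted weight matrix. The results are Sezer's, apart
from a slightly fuller description of the minimizers in the last one; our
contribution is the economy of the proofs. Earlier work is discussed in
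Appendix~\ref{app:related}, and the extent of the simplification in
Appendix~\ref{app:limits}.

\section{Preliminaries}
\label{sec:prelim}

An input $x$ has a fixed feature vector $\phi\in\R^d$. The $N$ training samples
seen so far have feature matrix $\Phi\in\R^{N\times d}$ and one-hot label
matrix $Y\in\{0,1\}^{N\times K}$. Let $e_1,\dots,e_K$ be the coordinate vectors
of $\R^K$ and $\one$ their sum. A \emph{contrast} is a vector $v\in\R^K$ with
$\one^\top v=0$, for example $e_c-e_{c'}$. The orthogonal projector onto the
contrasts is $P=I_K-\one\one^\top/K$.

For $K\geq2$, a \emph{Simplex ETF} is a matrix $A\in\R^{m\times K}$ whose
columns are unit vectors with pairwise inner products $-1/(K-1)$. In matrix
form, these conditions read
\[
  A^\top A=\kappa^2P,\qquad \kappa=\sqrt{K/(K-1)}.
\]
Scores are row vectors, and $\arg\max$ denotes the set of all maximizers.

\section{The invariance theorem}
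\label{sec:thm}

Following \citet{sezer2026}, call a fitting rule \emph{target-linear} if it
sends each target matrix $E$ to the weights $ME$, where $M\in\R^{d\times N}$
does not depend on $E$. Ridge regression with penalty $\lambda\geq0$ and a
diagonal matrix $\Omega$ of nonnegative sample weights is an example, with
$M=(\Phi^\top\Omega\Phi+\lambda I_d)^{+}\Phi^\top\Omega$. (The pseudoinverse
selects the minimum-norm solution in the singular case.) Any exact recursive
implementation has the same $M$.

An encoding $A\in\R^{m\times K}$ assigns its $c$-th column to class $c$, so the
targets are $YA^\top$. The fitted output is scored by its inner products with
the columns of $A$. Thus the recoded and one-hot heads have scores
\[
  s_A(x)=\phi^\top M(YA^\top)A,\qquad \soh(x)=\phi^\top MY.
\]

\begin{theorem}[Target-geometry invariance; \citealp{sezer2026}]
\label{thm:main}
For any target-linear rule, encoding $A\in\R^{m\times K}$ and input $x$:
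\begin{enumerate}
\item[(i)] $s_A(x)=\soh(x)\,A^\top A$.
\item[(ii)] If $A^\top A=\alpha I_K+\beta\one\one^\top$ with $\alpha>0$ and
$\beta\in\R$, then
\[
  \arg\max_c s_A(x)_c=\arg\max_c\soh(x)_c.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[ETF targets; \citealp{sezer2026}]
\label{cor:etf}
Let $A\in\R^{m\times K}$ be a Simplex ETF. Under any target-linear rule, the
heads $s_A$ and $\soh$ make the same predictions. In particular, this holds for
ridge heads after each task, whatever the penalty and the sample weights.
Moreover, $A\one=0$ and $m\geq K-1$.
\end{corollary}

The proofs are in Appendix~\ref{app:proofs}. They use the hypothesis of (ii)
through the identity
\begin{equation}
\label{eq:key}
  A^\top Av=\alpha v+\beta\one(\one^\top v)=\alpha v
  \qquad\text{for every contrast }v.
\end{equation}
Taking $v=e_c-e_{c'}$ shows that recoding multiplies every score gap by
$\alpha$, which is all that (ii) requires. The weight-side result appears there
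as Corollary~\ref{cor:polar}.

\section{Conclusion}

Predictions are decided by contrasts, and on contrasts the Gram matrix of a
Simplex ETF is a positive scalar. This explains both why ETF targets leave a
target-linear head's predictions unchanged and why projecting weights onto an
ETF predicts as orthonormalizing the centred weights does.

\appendix

\section{Related work}
\label{app:related}

\textbf{Target invariance.} The closest work is \citet{sezer2026}, which
contains the only earlier proof we know of Theorem~\ref{thm:main} in this
generality. Our proof of (i) is his associativity argument, and his
order-invariance lemma is itself proved by subtracting two scores.

\textbf{Label coding.} That linear regression commutes with recoding the labels
is classical, and underlies optimal scoring \citep{hastie1994}.
\citet{chen2010} develop a notion of equivalence between coding schemes.
\citet{mroueh2012} study least squares with simplex targets and the readout
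used here, and measure margins along differences of code vectors.
\citet{wang2021} show that minimum-norm interpolation of centred one-hot labels
has the same classification error as interpolation of the one-hot labels.
\citet[Theorem~5.1]{mattei2026} characterize the affine maps that preserve the
argmax of every vector, which covers the converse question of which Gram
matrices preserve all predictions. Identity~\eqref{eq:key} is a textbook
property of compound-symmetric matrices, familiar from the analysis of
variance.

\textbf{Nearest ETFs.} The formula for the minimizer in
Corollary~\ref{cor:polar} appears, for class means, in
\citet[Theorem~1]{wang2026}. The uniqueness and prediction statements are from
\citet{sezer2026}. Bounding a trace term by term in a singular value
decomposition is the standard Procrustes argument, going back to the problem
solved by \citet{schonemann1966}. We apply that bound to the ETF directly. None
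of these results is assumed in Appendix~\ref{app:proofs}.

\section{Limitations}
\label{app:limits}

For Theorem~\ref{thm:main} we streamline the known proof and claim no new
mechanism. Part (i) was already a single use of associativity, and we do not
improve it. In part (ii), subtracting first removes the sum over classes, the
input-dependent offset and the lemma that disposes of it.

For Corollary~\ref{cor:polar} whole constructions disappear. The earlier proof
writes every ETF as $\kappa OP$ with $O^\top O=I_K$, building $O$ by an
orthogonal completion. It then optimizes over $O$, and uses a pseudoinverse
square root to show that the ambiguity in $O$ is harmless. Working on contrasts
needs no parametrization, and uniqueness is the equality case of the inequality
that gives optimality. We do not revisit Sezer's non-nestedness proposition or
his experiments.

\section{Proofs}
\label{app:proofs}

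\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $x$ and put $s=\soh(x)$. Part (i) is
\[
  s_A(x)=(\phi^\top MY)A^\top A=sA^\top A.
\]
For (ii), since $\one^\top(e_c-e_{c'})=0$,
\[
  s_A(x)_c-s_A(x)_{c'}
  =s\,(\alpha I_K+\beta\one\one^\top)(e_c-e_{c'})
  =\alpha\,(s_c-s_{c'}).
\]
As $\alpha>0$, the two heads order every pair of classes identically, so they
have the same maximizers.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:etf}}

\begin{proof}
Theorem~\ref{thm:main}(ii) applies with $\alpha=\kappa^2$ and
$\beta=-\kappa^2/K$. From $\|A\one\|^2=\kappa^2\one^\top P\one=0$ and
\eqref{eq:key} we get
\begin{equation}
\label{eq:iso}
  A\one=0,\qquad \|Av\|=\kappa\|v\|\quad\text{for every contrast }v.
\end{equation}
So $A$ is injective on a space of dimension $K-1$, and $m\geq K-1$.
\end{proof}

\subsection{The weight-side corollary}

\begin{corollary}[Nearest ETF to the fitted weights]
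\label{cor:polar}
Let $d\geq K\geq2$ and $W\in\R^{d\times K}$. Take any thin singular value
decomposition
\[
  \kappa WP=U\Sigma V^\top=\sum_{i=1}^K\sigma_iu_iv_i^\top,
  \qquad \sigma_1\geq\dots\geq\sigma_K\geq0,
\]
and let $r$ be its rank. Put $O^\star=UV^\top$ and $Z^\star=\kappa O^\star P$.
\begin{enumerate}
\item[(a)] Among Simplex ETFs $Z\in\R^{d\times K}$, the minimizers of
$\|W-Z\|_F$ are exactly those with $Zv_i=\kappa u_i$ for all $i\leq r$. The
matrix $Z^\star$ is a minimizer, and is the only one if $r=K-1$. The factor
$O^\star$ always depends on the choice of decomposition.
\item[(b)] For $\phi\in\R^d$, let $\spol=\phi^\top O^\star$, and let $\bar s$
be the mean of its entries. Then
$\phi^\top Z^\star=\kappa(\spol-\bar s\,\one^\top)$, and this vector has the
same maximizing coordinates as $\spol$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Every Simplex ETF $Z$ has $\|Z\|_F^2=K$, so we must maximize the Frobenius
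inner product $\langle W,Z\rangle$. For $i\leq r$, the unit vector
$v_i=\kappa PW^\top u_i/\sigma_i$ is a contrast. By \eqref{eq:iso}, $Z=ZP$ and
$\|Zv_i\|=\kappa$ for $i\leq r$. Cauchy--Schwarz now gives
\[
  \langle W,Z\rangle=\langle WP,Z\rangle
  =\frac1\kappa\sum_{i\leq r}\sigma_i\,u_i^\top Zv_i
  \;\leq\;\sum_{i\leq r}\sigma_i,
\]
with equality exactly when $Zv_i=\kappa u_i$ for all $i\leq r$. The matrix
$Z^\star$ is a Simplex ETF because $(O^\star)^\top O^\star=I_K$, and it attains
equality because $Pv_i=v_i$ and $O^\star v_i=u_i$ for $i\leq r$. If $r=K-1$,
the equality conditions and $Z\one=0$ prescribe $Z$ on the basis
$v_1,\dots,v_{K-1},\one$. Finally, $P\one=0$ forces $\sigma_K=0$, so negating
$u_K$ gives another decomposition with a different $O^\star$.

(b) We have $\phi^\top Z^\star=\kappa\spol P$, which is the stated formula.
Since $P$ fixes $e_c-e_{c'}$, each gap between entries of this vector is
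$\kappa>0$ times the corresponding gap in $\spol$.
\end{proof}

\end{document}
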